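# Optimal Recovery Rates for Partitioned Compressive Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Many compressive sensors measure a multidimensional signal one frame at a time. Duarte and Baraniuk studied joint and independent recovery of such frames and gave error bounds for anisotropic Besov signals. We determine, up to constant factors, the smallest worst-case $L_2$ error that any such system can attain. The result covers the classes $B^{\bar s}_{p,q}$ with $0<p<2$ and noiseless real-valued measurements, under an explicit smoothness condition that is weaker than theirs when $p=1$. It gives the dependence on the number of frames, the measurements per frame, the number of distinct measurement matrices, and the decoding delay. With a Kronecker matrix $\mathbf I\otimes\Phi$, joint recovery has the same minimax order as independent recovery. Varying the matrix and recovering jointly gives a polynomial gain, even with one measurement per frame. A polynomial gap to global measurements always remains.

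## 1 Introduction

### 1.1 Partitioned measurements

Let $f$ be a signal in $D\ge2$ variables. We call its last variable *time* and its sections $f(t)$ *frames*, although $t$ may also represent wavelength. A partitioned compressive sensing (CS) system records

$$y_j=\Phi_j f(j/J)\in\mathbb R^m,\qquad 0\le j<J,$$

for a total of $M=mJ$ measurements. Its measurement matrix is block diagonal, and equals $\mathbf I_J\otimes\Phi$ when the blocks coincide.

Duarte and Baraniuk [1] found experimentally that joint recovery from such measurements improves on independent recovery, and usually falls short of recovery from global measurements. Their Theorem 4.3 gives coherence-based upper bounds for anisotropic Besov signals. For partitioned measurements, these bounds deteriorate as the number of frames grows, and no lower bounds are given. We ask how well the best matrices and the best decoder can do.

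### 1.2 Stylized applications

Different devices impose different constraints.

- A single-pixel hyperspectral camera shows the same patterns to all bands. The number $u$ of distinct matrices $\Phi_j$ is one.
- A single-pixel video camera can change its pattern freely, but the scene moves between readings. Here $m=1$.
- A streaming decoder can use only the frames within a limited delay $w$ of its output.

### 1.3 Contributions

For smoothness $\bar s=(s_1,\dots,s_D)$ and $0<p<2$, put

$$\beta=s_D,\qquad \gamma=\sum_{d<D}\frac{s_D}{s_d},\qquad \tau=\frac1p-\frac12,\qquad \kappa=\max\{0,1-2\tau\},$$

$$h=\beta-(1+\gamma)\tau,\qquad r=\frac{\beta-\tau}{\gamma},\qquad \rho=\frac{\beta-\tau}{1+\gamma},\qquad a=\frac{\beta}{1+\gamma}.$$

We assume throughout that $h>1/2$, which ensures that the frames have bounded energy. Our main result uses the condition

$$2h>\max\{2\tau,\ 1+\gamma\kappa\}.\tag{H}$$

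For $p=1$, condition (H) is just $h>1/2$, and it follows from the hypotheses of [1, Theorem 4.3].

Under (H), we prove that the minimax $L_2$ error on the unit ball of $B^{\bar s}_{p,q}$ has order

$$\big(m\min\{u,w\}\big)^{-r}+(mJ)^{-\rho}+J^{-h}.\tag{1}$$

The lower bound also holds for random matrices. Optimizing $m$ and $J$ for a budget $M$ gives the following exponents of decay. The last column is for $D=3$, $p=1$ and $\bar s=(3,3,3)$.

| Measurements | Recovery | Optimal exponent | Example |
|---|---|---|---|
| $\mathbf I\otimes\Phi$ | independent or joint | $(1/r+1/h)^{-1}$ | $15/22$ |
| varying $\Phi_j$ | independent | $(1/r+1/h)^{-1}$ | $15/22$ |
| varying $\Phi_j$ | joint | $\rho$ | $5/6$ |
| global (classical) | joint | $a$ | $1$ |

The main work is the upper bound. When $m$ is small, no frame is measured often enough to be recovered alone, and motion at fine scales contaminates the measurements of coarse scales. We interleave periodic sequences of masks and control all finer scales at once with an $\ell_1$ average over time.

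Section 2 collects background. Sections 3 and 4 prove the lower and upper bounds. Section 5 combines them, treats sensors that integrate over a limited time, and shows that (H) marks a true threshold for $p>1$. Section 6 discusses related work, and Section 7 concludes.

## 2 Background

Constants in $\lesssim$ and $\asymp$ depend only on $\bar s,p,q$ and on auxiliary parameters chosen from them.

### 2.1 Anisotropic Besov classes

Let $\Omega=[0,1)^{D-1}$ and $0<q\le\infty$. Fix a power of two $R>\max\{1,s_1,\dots,s_D\}$. For $f$ on $\Omega\times[0,1)$, let $\omega_d(f,\delta)_p$ be its modulus of smoothness of order $R$ in dimension $d$. We write $\mathcal B$ for the unit ball of

$$\|f\|_B=\|f\|_p+\sum_{d=1}^D\Big(\int_0^1\big[\delta^{-s_d}\omega_d(f,\delta)_p\big]^q\frac{d\delta}{\delta}\Big)^{1/q},$$

with a supremum when $q=\infty$.

### 2.2 Piecewise polynomial expansions

All polynomials below have degree less than $R$ in each variable. Let $U_n$ be the space of piecewise polynomials on the grid in $\Omega$ with side lengths $2^{-\lfloor n\beta/s_d\rfloor}$. These spaces are nested and have dimensions $N_n\asymp2^{\gamma n}$. The orthogonal projections $P_n$ onto $U_n$ are uniformly bounded on every Lebesgue space with exponent at least one. Let $\mathcal D_k$ be the half-open dyadic time intervals of length $2^{-k}$, and let $T_k$ be the piecewise polynomials on $\mathcal D_k$.

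Suppose that $g\in U_n\otimes T_k$, that $S$ is a union of cells of its grid, and that $t\in E\in\mathcal D_k$. Equivalence of norms on polynomials gives

$$\|g\|_{L_2(S)}\lesssim (N_n2^k)^\tau\|g\|_{L_p(S)},\qquad \|g(t)\|_p\lesssim2^{k/p}\|g\|_{L_p(\Omega\times E)}.\tag{2}$$

The right side of the first inequality is equivalent to the $\ell_p$ norm of the orthonormal Legendre coefficients of $g$ on $S$. These facts hold for every exponent in $(0,2]$. The first also holds on $U_n$, with $N_n$ in place of $N_n2^k$.

We use the anisotropic Jackson inequality [2–4]: for $0<p<\infty$, the $L_p$ distance from $f$ to the piecewise polynomials on a grid with sides $\delta_d$ is at most $C\sum_d\omega_d(f,\delta_d)_p$. Thus each $f\in\mathcal B$ has an expansion

$$f=\sum_{k\ge0}g_k,\qquad g_k\in U_k\otimes T_k,\qquad \|g_k\|_p\lesssim2^{-\beta k}.\tag{3}$$

By (2), $\|g_k\|_2\lesssim2^{-hk}$ and $\sup_t\|g_k(t)\|_2\lesssim2^{-(h-1/2)k}$. The series therefore converges uniformly in $t$. Its sum is the unique right-continuous $L_2(\Omega)$-valued representative of $f$, and this defines the frames. Together with Fatou's lemma, (3) also shows that $\mathcal B$ is compact for the norm $\sup_t\|f(t)\|_2$.

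We need a localized orthogonal version of (3). Fix $k_0\ge0$, call the intervals $I\in\mathcal D_{k_0}$ *blocks*, and write $\bar n=\max\{n,k_0\}$. Let $\Pi_n$ be the orthogonal projection onto $U_n\otimes T_{\bar n}$, and put $\Pi_{-1}=P_{-1}=0$. Define

$$f_n=(\Pi_n-\Pi_{n-1})f,\qquad c_n(f,I)=(N_n2^{\bar n})^\tau\|f_n\|_{L_p(\Omega\times I)}.$$

**Lemma 2.1.** *Let $f\in\mathcal B$ and let $J$ be a power of two. Then $f=\sum_nf_n$ uniformly in $t$, and*

$$\Big(\sum_Ic_n(f,I)^2\Big)^{1/2}\lesssim2^{-hn},\tag{4}$$

$$\Big(\frac1J\sum_jN_n^{2\tau}\|(P_n-P_{n-1})f(j/J)\|_p^2\Big)^{1/2}\lesssim2^{-hn}\max\{1,2^n/J\}^{1/2}.\tag{5}$$

*Proof.* Put $d_k(I)=(N_k2^{\bar k})^\tau\|g_k\|_{L_p(\Omega\times I)}$. We claim that $\|d_k\|_{\ell_2}\lesssim2^{-hk}$. For $k\ge k_0$ this follows from (3) and $p<2$. For $k<k_0$ and $I\subset E\in\mathcal D_k$, (2) gives $\|g_k\|_{L_p(\Omega\times I)}\lesssim2^{(k-k_0)/p}\|g_k\|_{L_p(\Omega\times E)}$. Hence

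$$\sum_{I\subset E}d_k(I)^2\lesssim(N_k2^k)^{2\tau}\|g_k\|^2_{L_p(\Omega\times E)},$$

and summing over $E$ proves the claim.

For $k\ge n$ and a cell $S$ of $U_n\otimes T_{\bar n}$, Hölder's inequality and (2) give

$$\|\Pi_ng_k\|_{L_p(S)}\le|S|^\tau\|g_k\|_{L_2(S)}\lesssim|S|^\tau(N_k2^{\bar k})^\tau\|g_k\|_{L_p(S)}.$$

The same holds for $\Pi_{n-1}$, whose cells have comparable volume. Since $f_n=\sum_{k\ge n}(\Pi_n-\Pi_{n-1})g_k$, we get $c_n(f,I)^{p_0}\lesssim\sum_{k\ge n}d_k(I)^{p_0}$, where $p_0=\min\{p,1\}$. Minkowski's inequality yields (4). Uniform convergence follows from (2) and (4).

An interval of $\mathcal D_k$ contains a fraction at most $\max\{2^{-k},1/J\}$ of the frame times. By (2), the root mean square of $N_k^\tau\|g_k(j/J)\|_p$ is therefore $\lesssim2^{-hk}\max\{1,2^k/J\}^{1/2}$. This decays geometrically in $k$, so the same projection argument, applied in $\Omega$, gives (5). $\square$

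### 2.3 Gelfand widths

Let $G(\nu,N)$ be the infimum, over $\nu\times N$ matrices, of the largest value of $\|z\|_2/\|z\|_p$ on the kernel.

**Theorem 2.2** [5–7]. *Let $1\le\nu<N$. If $p\le1$, then $G(\nu,N)\lesssim(\log(eN/\nu)/\nu)^\tau$. If $1<p<2$, then $G(\nu,N)\lesssim\min\{1,N^{\kappa/2}\nu^{-1/2}\}$, and the reverse inequality holds for $\nu\le N/2$.*

The next lemma is the usual allocation of measurements among scales [8, 9].

**Lemma 2.3.** *Assume (H). For $i\ge1$, let $z_i$ be a vector of length $\asymp m2^{gi}$, where $g\in\{\gamma,1+\gamma\}$. There is $h'<h$ such that at most $m/2$ linear measurements in total give estimates satisfying*

$$\|z_i-\hat z_i\|_2\lesssim\min\{1,m^{-\tau}2^{h'i}\}\|z_i\|_p.$$

*Proof.* Give $z_i$ a total of $\lfloor cm2^{-\epsilon i}\rfloor$ measurements, with $c=c(\epsilon)$ small, and decode by $\ell_p$ minimization. Theorem 2.2 gives the bound with $h'=g\kappa/2+O(\epsilon)$. When $z_i$ receives no measurement, $m\lesssim2^{\epsilon i}$ and the bound holds for $\hat z_i=0$. By (H), $g\kappa<2h$, so a small $\epsilon$ suffices. $\square$

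## 3 Lower Bounds for Partitioned Measurements

**Definition 3.1.** Let $m,u,w\ge1$ be integers and let $J\ge R$ be a power of two. An *$(m,J,u,w)$-scheme* consists of:

- bounded linear maps $\Phi_j:L_2(\Omega)\to\mathbb R^m$, $0\le j<J$, of which at most $u$ are distinct;
- a Borel decoder whose output $\hat f(t)$ depends only on the $y_j$ with $|j-Jt|\le w+R$.

We denote by $\mathcal E(m,J,u,w)$ the infimum of $\sup_{f\in\mathcal B}\|f-\hat f\|_2$ over these schemes.

We call the rows of $\Phi_j$ *masks*. The allowance of $R$ frames permits interpolation in time. In particular, *independent recovery*, which estimates each frame from its own measurements and interpolates on groups of $R$ frames, has $w=1$.

Our test signals are sums of bumps. Fix a smooth function of unit $L_2$ norm, compactly supported in the open unit cube. Let $\psi_S$ be its $L_2$-normalized copy on a cell $S$ of $U_n\otimes T_n$, and put $f_z=\sum_Sz_S\psi_S$. The cells have sides $\delta_d\asymp2^{-n\beta/s_d}$ and the supports are disjoint, so

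$$\omega_d(f_z,\delta)_p\lesssim\min\{1,\delta/\delta_d\}^R\,2^{-(1+\gamma)\tau n}\|z\|_p.$$

Since $R>s_d$, it follows that

$$\|f_z\|_2=\|z\|_2,\qquad \|f_z\|_B\lesssim2^{hn}\|z\|_p.\tag{6}$$

**Theorem 3.2.** *The error $\mathcal E(m,J,u,w)$ is at least a constant multiple of (1). The same bound holds for $\sup_{f\in\mathcal B}(\mathbb E\|f-\hat f\|_2^2)^{1/2}$ when the scheme is drawn at random, independently of $f$.*

*Proof.* Use only the $N\asymp2^{\gamma n}$ cells over one interval $E\in\mathcal D_n$, and choose a bump of product form. Then $f_z(t)=\psi_E(t)F_z$, where $\|\psi_E\|_2=1$ and $z\mapsto F_z$ is an isometry into $L_2(\Omega)$.

Draw $z$ uniformly from the Euclidean sphere of radius $\varrho=c2^{-hn}N^{-\tau}$. Since $\|z\|_p\le N^\tau\|z\|_2$, (6) gives $f_z\in\mathcal B$ for small $c$. Note that $\varrho\asymp2^{-(\beta-\tau)n}$.

Suppose that, for each $t$, the estimate $\hat f(t)$ depends on $z$ through at most $N/2$ linear functionals. Let $z^0$ be the component of $z$ in their common kernel. Negating $z^0$ preserves both the law of $z$ and $\hat f(t)$. By the parallelogram law,

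$$\mathbb E\|f_z(t)-\hat f(t)\|_2^2\ge\psi_E(t)^2\,\mathbb E\|z^0\|_2^2\ge\psi_E(t)^2\varrho^2/2.$$

Integrating over $t$ shows that the error is $\gtrsim\varrho$. We apply this twice.

First, the complete data depend on at most $mu$ functionals of $z$, and $\hat f(t)$ uses at most $m(2w+2R+1)$ measurements. We may therefore take $2^{\gamma n}\asymp m\min\{u,w\}$, which gives the first term of (1).

Second, at most $M2^{-n}$ measurements are taken in the interior of $E$. We may therefore take $2^{(1+\gamma)n}\asymp M$, which gives the second term.

Finally, a single bump with $2^n=J$ vanishes at all frame times. Its two signs cannot be distinguished, and (6) gives the third term.

None of the three distributions of signals depends on the scheme. Averaging over the scheme proves the randomized statement. $\square$

## 4 Matching Measurement Schemes

Put $L=\log_2(J/R)$, so that each interval of $\mathcal D_L$ contains $R$ frame times. Let $H_L$ denote Lagrange interpolation at those times. By (2),

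$$\|H_Lg\|_{L_2(\Omega\times I)}\lesssim2^{(k-L)/2}\|g\|_{L_2(\Omega\times I)}\tag{7}$$

whenever $g\in L_2(\Omega)\otimes T_k$, $k\ge L$, and $I$ is a union of intervals of $\mathcal D_L$.

### 4.1 Independent recovery with one matrix

**Theorem 4.1.** *Under (H), there is a map $\Phi$ with $m$ rows such that independent recovery from $\mathbf I_J\otimes\Phi$ has error $\lesssim m^{-r}+J^{-h}$ on $\mathcal B$.*

*Proof.* If $m<2N_0$, output zero. Otherwise let $\ell$ be the largest integer with $N_\ell\le m/2$. Measure $P_\ell f(j/J)$ completely. Apply Lemma 2.3 to the Legendre coefficients of $(P_n-P_{n-1})f(j/J)$ for $n>\ell$. By (5), the root mean square error over the frames is at most a constant times

$$\sum_{n>\ell}\min\{1,m^{-\tau}2^{h'(n-\ell)}\}\,2^{-hn}\max\{1,2^n/J\}^{1/2}\lesssim m^{-\tau}2^{-h\ell}+J^{-h}\asymp m^{-r}+J^{-h}.$$

Interpolation increases this error by at most a constant factor. Finally, (3) and (7) give $\|f-H_Lf\|_2\lesssim J^{-h}$. $\square$

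### 4.2 Masks applied at different times

Fix an auxiliary exponent $1<\tilde p<2$ and put $\sigma=1/\tilde p-1/2$. Let $Q$ and $\nu$ be powers of two, and let $\mathcal T=\{i/Q:0\le i<Q\}$. We call $t_1,\dots,t_\nu\in\mathcal T$ *evenly spread* in either of two cases: $\nu\ge Q$ and each point occurs $\nu/Q$ times, or $\nu<Q$ and the times form a progression of step $1/\nu$.

**Lemma 4.2.** *Let $W\subset U_n$ be a subspace, let $t_1,\dots,t_\nu$ be evenly spread, and put $\eta=\min\{1,N_n^{1/2-\sigma}\nu^{-1/2}\}$. There are masks $\xi_1,\dots,\xi_\nu\in W$ with the following property. If $v=\sum_{j\ge0}v_j$ with $v_j\in W\otimes T_j$, and $\langle v(t_i),\xi_i\rangle=0$ for all $i$, then*

$$\frac1Q\sum_{t\in\mathcal T}\|v(t)\|_2\lesssim\eta N_n^\sigma\sum_{j\ge0}(1+j)^22^{j/\tilde p}\|v_j\|_{\tilde p}.\tag{8}$$

*There is a constant $0<\epsilon_0\le1$ such that the term $j=0$ can be omitted when $N_n\le\epsilon_0\nu$. With no masks at all, (8) holds with $\eta=1$.*

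*Proof.* Write $N=N_n$, and let $[v]$ be the sum on the right of (8). The bound with $\eta=1$ follows from (2). It remains to bound the left side by $C\sqrt{N/\nu}\,[v]$.

*Step 1: the sampled times.* Take independent standard Gaussian elements $\xi_i$ of $W$. Their pointwise variances are $\lesssim N$, because the diagonal of the reproducing kernel of $W$ is at most that of $U_n$.

Expand $v_j(t)=\sum_{E,e}z_{E,e}\,\phi_{E,e}(t)$. Here $E\in\mathcal D_j$, $z_{E,e}\in W$, and $\phi_{E,0},\dots,\phi_{E,R-1}$ are the Legendre polynomials on $E$, normalized to have supremum one. Then

$$\Big(\sum_{E,e}\|z_{E,e}\|_{\tilde p}^{\tilde p}\Big)^{1/\tilde p}\lesssim2^{j/\tilde p}\|v_j\|_{\tilde p}.$$

If $E$ contains $\nu_E$ of the times $t_i$, the Gaussian function $\sum_i\phi_{E,e}(t_i)\xi_i$ has pointwise variance $\lesssim N\nu_E$. Let $p^*>2$ be conjugate to $\tilde p$. Hölder's and Jensen's inequalities give

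$$\mathbb E\sup_{2^{j/\tilde p}\|v_j\|_{\tilde p}\le1}\Big|\frac1\nu\sum_i\langle v_j(t_i),\xi_i\rangle\Big|\lesssim\frac1\nu\Big(\sum_E(N\nu_E)^{p^*/2}\Big)^{1/p^*}\le\sqrt{N/\nu}.$$

Since $\sum_j(1+j)^{-2}<\infty$, the same bound holds for the supremum over $[v]\le1$.

By symmetrization and contraction [10, Lemma 6.3 and Theorem 4.12], replacing each $\langle v(t_i),\xi_i\rangle$ by its centered absolute value increases this expected supremum by a factor of at most four. Hence some realization of the masks satisfies

$$\Big|\frac1\nu\sum_i|\langle v(t_i),\xi_i\rangle|-\sqrt{\frac2\pi}\,\frac1\nu\sum_i\|v(t_i)\|_2\Big|\lesssim\sqrt{N/\nu}\,[v]\tag{9}$$

for all $v$. This proves (8) when $\nu\ge Q$.

*Step 2: the remaining times.* Let $\nu<Q$, and let $v'$ be the sum of the $v_j$ with $2^j\le\nu/R$, which is empty if $\nu<R$. Otherwise $v'$ is a polynomial on each dyadic interval of length $R/\nu$, and each such interval contains $R$ equally spaced sample times. By Lagrange's formula, the mean of $\|v'(t)\|_2$ over $\mathcal T$ is at most a constant times its mean over the sample times.

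If $2^j>\nu/R$, an interval of $\mathcal D_j$ contains a fraction at most $R/\nu$ of either set of times. By Hölder's inequality and (2), both means of $\|v_j(t)\|_2$ are then at most a constant times

$$N^\sigma\nu^{-1/\tilde p}2^{j/\tilde p}\|v_j\|_{\tilde p}\le\sqrt{N/\nu}\;2^{j/\tilde p}\|v_j\|_{\tilde p}.$$

Now (8) follows from (9) and the triangle inequality.

*Step 3: removing $v_0$.* If $Q<R$, replace $v_0$ by its interpolant on $\mathcal T$ of degree less than $Q$. This changes no value on $\mathcal T$. For every $Q$, Lagrange's formula and (2) now give

$$\|v_0\|_{\tilde p}\lesssim\frac1Q\sum_{t\in\mathcal T}\|v_0(t)\|_{\tilde p}\lesssim\frac1Q\sum_{t\in\mathcal T}\|v(t)\|_2+\sum_{j\ge1}2^{j/\tilde p}\|v_j\|_{\tilde p}.$$

When $N/\nu$ is small, the first term on the right can be absorbed into the left side of (8). $\square$

### 4.3 A periodic multiscale design

Let $m$ and $w$ be powers of two with $R\le w\le J$. Choose $2^{k_0}=J/w$, so that each block contains $w$ frames and $k_0\le L$. Let $\tilde c_k$ denote $c_k$ with $(\tilde p,\sigma)$ in place of $(p,\tau)$. Fix $\tilde h>1/2$, and for $0\le n\le L$ put

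$$\mu_n=\frac{M2^{-\bar n}}R=\frac{\min\{mw,M2^{-n}\}}R,\qquad e_n=2^{-\tilde hn}\min\{1,N_n^{1/2-\sigma}\mu_n^{-1/2}\}.$$

**Lemma 4.3.** *Suppose that $N_0\le\epsilon_0\mu_0/2$, and let $\ell\le L$ be the largest integer with $N_\ell\le\epsilon_0\mu_\ell/2$. There are maps $\Phi_j$ with $m$ rows, periodic in $j$ with period $w/R$, and weights $b_k\ge0$ satisfying*

$$Z:=\sum_kb_k2^{-\tilde hk}\lesssim\Big(\sum_{n=\ell}^Le_n^{2/3}\Big)^{3/2}+J^{-\tilde h},\tag{10}$$

*such that every $f\in\mathcal B-\mathcal B$ whose measurements vanish on a block $I$ obeys*

$$\|f\|_{L_2(\Omega\times I)}\lesssim\sum_kb_k\,\tilde c_k(f,I).\tag{11}$$

*Proof. Step 1: the schedule.* Number the measurements $0,\dots,M-1$, with measurement $i$ taken on frame $\lfloor i/m\rfloor$. A *stream* of density $\lambda$ is a residue class modulo the power of two $1/\lambda$. Streams whose densities sum to at most one can be chosen disjoint, by assigning them in decreasing order of density.

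Put $\Sigma=\sum_{n=\ell}^Le_n^{2/3}$. Level $\ell$ receives one stream of density $\lambda_\ell=1/2$, with masks in $U_\ell$. For $\ell<n\le L$, let $\lambda_n$ be the largest power of $1/2$ not exceeding $e_n^{2/3}/(4\Sigma)$. Level $n$ receives two streams of density $\lambda_n$. The first has masks in $U_n\ominus U_{n-1}$ and the second has masks in $U_{n-1}$. The total density is at most one. Unused masks are zero.

The masks of level $n$ repeat with time period $\delta_n=2^{-\bar n}/R$, which divides $w/(RJ)$. One period contains $\mu_n$ measurements. If $\nu_n=\lambda_n\mu_n\ge1$, each stream has $\nu_n$ evenly spread times in a period. We rescale the period to $[0,1)$ and take its masks from Lemma 4.2. If $\nu_n<1$, we leave the streams unused.

In both cases, the factor $\eta_n$ in (8) satisfies $\eta_n2^{-\tilde hn}\le\lambda_n^{-1/2}e_n$. Therefore

$$\sum_{n=\ell}^L\eta_n2^{-\tilde hn}\lesssim\Sigma^{3/2}.\tag{12}$$

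*Step 2: expansion by averages.* For $n\le L$, split each $E\in\mathcal D_n$ into $R$ equal parts. Let $H_ng$ be the polynomial on $E$ that has the same mean as $g$ over the frame times in each part. For $n=L$ this is the interpolation operator defined above.

These operators are well defined and uniformly stable. Indeed, after rescaling $E$ to $[0,1)$, the means of a polynomial are the values at $0,1/R,\dots,(R-1)/R$ of an average of its translates. In the monomial basis, averaging translates is a triangular map with unit diagonal and bounded entries.

On $E\in\mathcal D_{n-1}$, the function $(H_n-H_{n-1})g$ depends linearly, with bounded coefficients, on the means of $g$ over $2R$ equal parts. It vanishes when those means form a polynomial sequence of degree less than $R$. It is therefore bounded by a constant times the largest norm of their $R$-th differences.

Put $A_n=P_n\otimes H_{\bar n}$, and write

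$$f=A_\ell f+\sum_{n=\ell+1}^L(A_n-A_{n-1})f+(f-A_Lf),\tag{13}$$

$$A_n-A_{n-1}=(P_n-P_{n-1})\otimes H_{\bar n}+\mathbf 1_{n>k_0}\,P_{n-1}\otimes(H_n-H_{n-1}).\tag{14}$$

*Step 3: one level.* For the first term of (14), fix $E\in\mathcal D_{\bar n}$ inside $I$. On each of its $R$ periods, apply Lemma 4.2 to

$$v=(P_n-P_{n-1})f=\sum_{k\ge n}(P_n-P_{n-1})f_k.$$

The first stream of level $n$ annihilates $v$.

For the second term, let $n>k_0$ and fix $E\in\mathcal D_{n-1}$ inside $I$. On each of its first $R$ periods, apply Lemma 4.2 to

$$v=\Delta^R_{\delta_n}P_{n-1}f=\sum_{k\ge n}\Delta^R_{\delta_n}P_{n-1}f_k,$$

where $\Delta^R_{\delta_n}$ is the $R$-th forward difference in time. The terms with $k<n$ vanish because they are polynomials in $t$ on $E$. The second stream annihilates $v$ because its masks have period $\delta_n$.

In both cases, after rescaling, the term from $f_k$ belongs to $W\otimes T_j$ with $j=\bar k-\bar n\le k-n$. Its $L_{\tilde p}$ norm is $\lesssim\delta_n^{-1/\tilde p}\|f_k\|_{L_{\tilde p}(\Omega\times E)}$. By Step 2 and (8), the corresponding part of $(A_n-A_{n-1})f$ has $L_2(\Omega\times E)$ norm at most a constant times

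$$\eta_n(N_n2^{\bar n})^\sigma\sum_{k\ge n}(1+\bar k-\bar n)^2\,2^{(\bar k-\bar n)/\tilde p}\|f_k\|_{L_{\tilde p}(\Omega\times E)}.$$

Take the $\ell_2$ norm over $E\subset I$. Using $\tilde p<2$, $1/\tilde p=\sigma+1/2$ and $N_n\le N_k$, we obtain

$$\|(A_n-A_{n-1})f\|_{L_2(\Omega\times I)}\lesssim\eta_n\sum_{k\ge n}(1+k-n)^2\,2^{(k-n)/2}\,\tilde c_k(f,I).\tag{15}$$

*Step 4: the two ends.* The term $A_\ell f$ obeys the same bound with $n=\ell$. Here we use $v=P_\ell f$ and place all terms with $k\le\bar\ell$ in $v_0$. Lemma 4.2 lets us omit $v_0$, because $N_\ell\le\epsilon_0\nu_\ell$.

Since $A_Lf_k=f_k$ for $k\le L$, (2) and (7) show that $f-A_Lf$ obeys the bound with $n=L+1$ and $\eta_{L+1}=1$.

Summing (13) proves (11) with

$$b_k=\sum_{n=\ell}^{\min\{k,L+1\}}\eta_n(1+k-n)^2\,2^{(k-n)/2}.$$

Because $\tilde h>1/2$, we have $Z\lesssim\sum_{n=\ell}^{L+1}\eta_n2^{-\tilde hn}$. Now (12) gives (10). $\square$

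### 4.4 Joint recovery

**Theorem 4.4.** *Under (H), $\mathcal E(m,J,w,w)\lesssim(mw)^{-r}+(mJ)^{-\rho}+J^{-h}$.*

*Proof.* Theorem 4.1 covers $w<R$. Since $r>\rho$, we may assume $w\le J$, and we may round $m$ and $w$ down to powers of two.

*Choice of exponents.* We choose $0<\chi\le1$ and set $\sigma=\chi\tau$ and $\tilde h=\chi h$. For $p>1$ take $\chi=1$. For $p\le1$ take $\chi$ slightly smaller than $1/(2\tau)$. By (H), in both cases

$$0<\sigma<1/2,\qquad 2\tilde h>1+\gamma(1-2\sigma).\tag{16}$$

If $N_0>\epsilon_0\mu_0/2$, then $mw\lesssim1$ and the zero estimate suffices. Otherwise we use the design of Lemma 4.3.

If $\ell=L$, then (10) gives $Z\lesssim J^{-\tilde h}$. If $\ell<L$, maximality gives $N_\ell\asymp\mu_\ell$, so either $N_\ell\asymp mw$ or $N_\ell\asymp M^{\gamma/(1+\gamma)}$. By (16), the bound $2^{-\tilde hn}N_n^{1/2-\sigma}\mu_n^{-1/2}$ on $e_n$ decays geometrically in $n$. At $n=\ell$ it has order $2^{-\tilde h\ell}N_\ell^{-\sigma}\asymp N_\ell^{-\chi r}$. In all cases,

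$$Z^{1/\chi}\lesssim(mw)^{-r}+M^{-\rho}+J^{-h}.\tag{17}$$

*Return to the exponent $p$.* The numbers $\pi_k=b_k2^{-\tilde hk}/Z$ sum to one. Define

$$\Lambda_I(f)=\sum_k\pi_k2^{hk}c_k(f,I).$$

Since $1/\tilde p=(1-\chi)/2+\chi/p$, Hölder's inequality and orthogonality on the block give

$$\tilde c_k(f,I)\le\|f\|_{L_2(\Omega\times I)}^{1-\chi}\,c_k(f,I)^\chi.$$

By concavity, $\sum_kb_kc_k(f,I)^\chi\le Z\Lambda_I(f)^\chi$. Thus (11) implies

$$\|f\|_{L_2(\Omega\times I)}\lesssim Z^{1/\chi}\Lambda_I(f)\tag{18}$$

for every $f\in\mathcal B-\mathcal B$ whose measurements vanish on $I$.

*The decoder.* On each block $I$, output the restriction of a minimizer $f'$ of $\Lambda_I$ among the elements of $\mathcal B$ that agree with the data from $I$. The set $\mathcal B$ is compact and $\Lambda_I$ is lower semicontinuous, so minimizers exist and admit a Borel selection. This decoder uses only the $w$ frames of the block.

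We have $\Lambda_I(f-f')\lesssim\Lambda_I(f)$. Apply (18) to $f-f'$ and sum over the blocks. Minkowski's inequality and (4) give

$$\|f-\hat f\|_2\lesssim Z^{1/\chi}\sum_k\pi_k2^{hk}\Big(\sum_Ic_k(f,I)^2\Big)^{1/2}\lesssim Z^{1/\chi}.$$

The theorem follows from (17). $\square$

## 5 Performance of Partitioned Compressive Sensing

### 5.1 The minimax error

**Theorem 5.1.** *Let $0<p<2$ and $0<q\le\infty$, and assume (H). For all integers $m,u,w\ge1$ and all powers of two $J\ge R$,*

$$\mathcal E(m,J,u,w)\asymp\big(m\min\{u,w\}\big)^{-r}+(mJ)^{-\rho}+J^{-h}.$$

*Proof.* Combine Theorem 3.2 with Theorem 4.4, applied with $\min\{u,w\}$ in place of $w$. $\square$

Thus the number of distinct matrices and the decoding delay limit the error in the same way. Increasing only the larger of the two cannot improve its order.

**Corollary 5.2.** *Assume (H), and optimize over $m$ and $J$ subject to $mJ\le M$, where $M\ge R$.*

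1. *If $u=1$ or $w=1$, the best error has order $M^{-\rho_1}$, where $1/\rho_1=1/r+1/h$. Independent recovery from $\mathbf I\otimes\Phi$ attains it.*
2. *With no restriction on $u$ and $w$, the best error has order $M^{-\rho}$. It is attained with $m=1$ and $u=w\asymp M^{\gamma/(1+\gamma)}$. Every scheme attaining it has $m\min\{u,w\}\gtrsim M^{\gamma/(1+\gamma)}$.*

*Moreover, $\rho_1<\rho<a$.*

*Proof.* We have $1/\rho=1/r+1/(\beta-\tau)$ and $h<\beta-\tau$, so $\rho_1<\rho$. Clearly $\rho<a$. For part 1, balance $m^{-r}$ and $J^{-h}$ and use Theorem 4.1. For part 2, (H) gives $h>\tau$, which is equivalent to $h>\rho$. Take $J\asymp M$ and note that $\rho/r=\gamma/(1+\gamma)$. $\square$

Part 1 concerns worst-case order. It is compatible with the gains that joint recovery achieves on the particular signals tested in [1].

### 5.2 From partitioned to global measurements

Suppose now that a sensor can integrate over a time interval of length $\theta\in[0,1]$. Each of its $M$ measurements is a fixed linear functional, continuous for $\sup_t\|f(t)\|_2$, that depends only on the frames in one such interval. The decoder is unrestricted. For $\theta=0$ this gives partitioned measurements with arbitrary times and allocation. For $\theta=1$ it gives global measurements.

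**Theorem 5.3.** *Under (H), the minimax error of these sensors on $\mathcal B$ has order*

$$M^{-a}\max\{\theta,\ M^{-1/(1+\gamma)}\}^{-\tau}.$$

*Proof.* Let $\theta'$ denote the maximum, and split time into $\lfloor1/\theta'\rfloor$ equal intervals. Each measurement meets at most three of them, so one interval meets at most $6M\theta'$ measurements. Choose $2^{(1+\gamma)n}\asymp M$ with a sufficiently large constant. The slab over this interval then contains $N\asymp M\theta'$ cells, with $N>6M\theta'$. Some nonzero $f_z$ supported on these cells has zero data. By (6), the error is

$$\gtrsim2^{-hn}N^{-\tau}\asymp M^{-a}(\theta')^{-\tau}.$$

If $\theta\le CM^{-1/(1+\gamma)}$, Corollary 5.2 gives the upper bound, since $\rho=a-\tau/(1+\gamma)$. Otherwise choose blocks of length $2^{-k_0}\in(\theta/2,\theta]$ and give each block $m=\lfloor M2^{-k_0}\rfloor$ measurements. For $C$ large, there is a largest $\ell\ge k_0$ for which the range of $\Pi_\ell$ has dimension at most $m/2$ on a block. It satisfies $2^{(1+\gamma)\ell}\asymp M$.

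On each block, measure $\Pi_\ell f$ completely and apply Lemma 2.3 to the coefficients of $f_n$ for $n>\ell$. By (4), the total error is $\lesssim m^{-\tau}2^{-h\ell}\asymp M^{-a}\theta^{-\tau}$. $\square$

Neither irregular frame times nor heavily sampled key frames can therefore improve on $M^{-\rho}$. The global order $M^{-a}$ requires measurements that span a fixed fraction of the whole recording.

### 5.3 The smoothness threshold

For $p>1$, the optimal exponent changes when (H) is reversed.

**Theorem 5.4.** *If $1<p<2$ and $1<2h<1+\gamma\kappa$, then*

$$\mathcal E(m,J,J,J)\asymp(mJ)^{-h/(1+\gamma\kappa)}+J^{-h},$$

*and $h/(1+\gamma\kappa)<\rho$.*

*Proof.* For the upper bound, use Lemma 4.3 and the decoder of Theorem 4.4 with $w=J$ and $\chi=1$. Condition (H) was needed there only to evaluate $Z$. Now

$$e_n\asymp2^{-hn}\min\{1,2^{(1+\gamma\kappa)n/2}M^{-1/2}\}.$$

This expression increases geometrically to a peak of order $M^{-h/(1+\gamma\kappa)}$ and then decreases geometrically. The upper bound follows from (10).

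For the lower bound, choose $2^{(1+\gamma\kappa)n}\asymp M$ with a sufficiently large constant. The $N\asymp2^{\gamma n}$ bumps over one interval of $\mathcal D_n$ are seen by at most $M2^{-n}\le\min\{N/2,N^\kappa\}$ measurements. Theorem 2.2 gives a nonzero kernel vector with $\|z\|_2\gtrsim\|z\|_p$. By (6), the error is $\gtrsim2^{-hn}$. Theorem 3.2 supplies the term $J^{-h}$.

Finally, $\rho=(h+\gamma\tau)/(1+\gamma)$, and the last assertion rearranges to $2h<1+\gamma\kappa$. $\square$

## 6 Related Work

The measurement model and signal classes come from [1], with the spatial pixel grid replaced here by a continuum. We do not use the exponents of [1, Theorem 4.3]. They are derived from a $K$-term rate $K^{-\lambda}$, where $\lambda$ is the harmonic mean of the $s_d$, whereas the corresponding exponent in $D$ variables is $\lambda/D=a$. Theorem 5.3 with $\theta=1$ shows that $a$ cannot be exceeded with constants independent of the resolution.

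The closest results on block diagonal matrices concern finite-dimensional sparse signals. Eftekhari, Yap, Rozell and Wakin [13] prove restricted isometry bounds for both distinct and repeated random blocks, and show that the two can behave differently depending on the sparsifying basis. Koep, Behboodi and Mathar [14] treat group sparsity. Monajemi and Donoho [15] analyze phase transitions, and Bigot, Boyer and Weiss [16] establish limitations of sampling by blocks. For function classes, Dirksen and Ullrich [17] estimate Gelfand numbers for mixed smoothness. Adcock, Brugiapaglia and King-Roskamp [18] obtain rates without logarithmic factors for piecewise smooth functions of one variable. Neither work imposes a partition on the measurements. We know of no earlier matching bounds for partitioned sensing of anisotropic Besov classes.

Several of our tools are established. The allocation among scales follows Maiorov [8], and interpolation to reach $p\le1$ is standard for Gelfand widths [9]. Step 1 of Lemma 4.2 adapts the symmetrization proof of the $M^*$ bound presented by Vershynin [11]. The operators $H_n$ are a discrete form of average interpolation [12]. Subtracting measurements taken with the same mask is familiar in compressive video [19], and the error caused by motion during single-pixel acquisition is studied in [20, 21]. The new steps are the estimate (8), which handles all time scales at once, and the interleaved periodic design that attains (1).

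## 7 Conclusions and Further Work

Under (H), the minimax error of partitioned CS on anisotropic Besov classes is given by (1). The Kronecker matrix $\mathbf I\otimes\Phi$ is polynomially suboptimal among partitioned designs, whatever decoder is used. The best partitioned design needs both varying masks and joint recovery, and it remains polynomially worse than global sensing.

Our upper bounds use exact measurements and real-valued masks, and we make no claim about decoding time. Noise and binary masks are natural next questions. Outside (H), the lower bound (1) remains valid for $h>1/2$, but we have determined the exact order only in the setting of Theorem 5.4. In particular, the boundary cases and the range $p<1$, $1/2<h\le\tau$ remain open.
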